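# A Sharp Threshold for When Masked Diffusion Models Overcome the Reversal Curse

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained on "$A$ is $B$" often cannot produce $A$ when prompted with "$B$ is." Masked diffusion models (MDMs) are less affected by this *reversal curse*. Jeon et al. (2026) showed, in a one-layer MDM, that the forward update of one value column lowers the reverse loss to first order. However, this does not determine whether the reverse answer is learned when attention is also trained and other tokens compete for it.

We analyze gradient flow on all effective parameters of the same model, with many facts and competing context. Transfer is governed by the ratio $\kappa$ of the reverse attention gap to the forward attention gap. The reverse probability tends to one if $\kappa>-1/2$, and the prediction becomes independent of $B$ if $\kappa<-1/2$. If $\kappa>1/2$, the reverse and forward losses are asymptotically equal. The theorem requires small initial keys in one slowly rotating plane, and forward attention that converges to the evidence. We prove this convergence for open sets of initializations.

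We then show that ALiBi always lies above the threshold, and we compute or bound $\kappa$ for RoPE. In one example with standard RoPE frequencies, the reverse probability returns to chance almost surely, although the earlier correlation bound exceeds $0.94$.

## 1 Introduction

Autoregressive language models can learn a fact in one order and fail to recall it in the other (Berglund et al., 2024). Masked models, including large MDMs, do considerably better on such reverse queries (Kitouni et al., 2024; Nie et al., 2025).

Jeon et al. (2026) explain this advantage by separating *storage* from *routing*. Under a relative positional encoding, the prompts "[M] is $B$" and "$B$ is [M]" read the same column $Y_{:,B}$ of the effective value matrix. Their Theorem 4.5 shows that the two losses have positively aligned gradients in this column. Their Theorem 4.3 bounds the correlation of the two attention scores on $B$, under a statistical model of queries and keys.

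However, training changes storage and routing together. As the stored evidence grows, attention specializes to the forward positions, and the reverse weight on $B$ may tend to zero. A first-order calculation in one column cannot tell which effect prevails.

We determine the outcome over the whole training trajectory. Stored evidence grows like $\log t$, while the forward attention gap is $(2+o(1))\log\log t$. If the reverse gap is $\kappa<0$ times the forward gap, the evidence reaching the reverse logits has size $(\log t)^{1+2\kappa+o(1)}$. This gives a threshold at $\kappa=-1/2$ (Thm. 4.1). We verify the theorem's hypothesis on forward attention in several settings (Prop. 4.2), and evaluate $\kappa$ from the corpus and the positional encoding (Thm. 4.3).

The analysis also shows that the score on $B$ is only part of the routing mechanism. When many facts share a context, most of the attention gap comes from suppressing that context. Reversal can undo this suppression while leaving the score on $B$ almost unchanged. Consequently, the column-wise alignment of Jeon et al. does not extend to the full gradient (Thm. 4.4).

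## 2 Background and Related Work

### 2.1 Theory of the Reversal Curse

Zhu et al. (2024) derive the curse from the training dynamics of a one-layer autoregressive model. Ma et al. (2026) show that additional identity statements can remove it, in a model with attention held uniform. Coda-Forno et al. (2026) study reversal under bidirectional objectives empirically.

The closest result to ours is the convergence theorem in App. C.4 of Jeon et al. (2026). It treats one fact in an auxiliary model where $B$ competes with a fixed route of zero score and zero value. For RoPE, it freezes the query $\mathbf q$ and assumes $\mathbf q^\top R(\Delta_1+\Delta_2)\mathbf q>0$. In contrast, we train the query and every key and value column, including those of the mask and the context. Their sign condition is neither necessary nor sufficient in this setting.

### 2.2 Training Dynamics of Attention

Tian et al. (2023) show that attention moves toward class-specific tokens and eventually sharpens at a doubly logarithmic rate. Varre et al. (2026) study the polarizing effect of jointly training values and softmax scores. Vashisht and Ramaswamy (2026) reduce a symmetric model without positions to two scalar equations, similar to those in Sec. 4.1. Max-margin descriptions of attention appear in Tarzanagh et al. (2023) and Sheen et al. (2024).

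For RoPE, Barbero et al. (2025) and Wu et al. (2026) examine which frequencies trained models use. Singh et al. (2026) study length generalization under an assumed query-key geometry. These works do not analyze transfer under reversal.

Our proofs borrow three tools: the balance law for homogeneous layers (Du et al., 2018), the strategy of tracking a normalized margin (Lyu and Li, 2020), and the Moreau envelope as a Lyapunov function (Davis and Drusvyatskiy, 2019).

## 3 One-Layer Setup: Many Facts with Competing Context

**Data.** There are $n$ facts $(A_a,B_a)$, with distinct targets $A_a$ and distinct *evidence tokens* $B_a$. All other input tokens, including [M], are *context tokens*. The output vocabulary $\mathcal V$ contains the targets and has at least two elements.

A *prompt* for fact $a$ contains a designated mask, one occurrence of $B_a$, and context tokens elsewhere. The context may include further masks. Positions are indexed by their offset $\delta$ from the designated mask, which itself counts as a context position. A prompt is *forward* if $B_a$ has offset $\Delta_1>0$, and *reverse* if it has offset $-\Delta_2<0$.

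The *corpus* is a finite set of forward prompts $P$, at least one per fact, with weights $\pi_P>0$ summing to one. Let $J$ be the number of distinct context tokens in it. The corpus is *balanced* if it is obtained by inserting every $B_a$ into a common set of templates, with weights independent of $a$.

**Model.** We use the one-layer MDM of Jeon et al. (2026) in its effective parameters. Let $\mathbf q\in\mathbb R^D$ be the mask query and $K=(\mathbf k_x)_x$ the keys. For a prompt with token $x^\delta$ at offset $\delta$,

$$
S(x,\delta)=\mathbf q^\top R(\delta)\mathbf k_x+b(\delta),\qquad
\alpha_\delta=\frac{e^{S(x^\delta,\delta)}}{\sum_{\delta'}e^{S(x^{\delta'},\delta')}},\qquad
\mathbf z=\sum_\delta\alpha_\delta Y_{:,x^\delta}.
$$

The prediction is $\mathbf p=\operatorname{softmax}(\mathbf z)$, and the loss is $\mathcal L_P=-\log p(A_a)$. The matrix $R(\delta)$ rotates coordinate plane $s$ by the angle $\theta_s\delta$, where $\theta_s\ge0$. Standard RoPE has $b=0$ and $\theta_s=10000^{-2(s-1)/D}$ (Su et al., 2024). Additive encodings such as ALiBi have all $\theta_s=0$ and a fixed bias $b$ (Press et al., 2022).

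With $\mathcal L_{\rm fwd}=\sum_P\pi_P\mathcal L_P$ and $w=(\mathbf q,K)$, training follows

$$
\dot Y=-\nabla_Y\mathcal L_{\rm fwd},\qquad \dot w=-\eta\nabla_w\mathcal L_{\rm fwd}.
$$

Any $\eta>0$ is allowed. Absorbing the usual factor $1/\sqrt D$ into the query and keys corresponds to $\eta=D^{-1/2}$.

Let $d$ be the largest difference between two offsets at which the same token occurs in the corpus.

**Assumption 3.1 (A Slow Plane with Small Keys).** Some plane $s$ satisfies

$$
\varepsilon:=\frac{\theta_sd}{2}\le\frac1{20},\qquad
\|\mathbf q^{(s)}(0)\|^2>\sum_x\|\mathbf k_x^{(s)}(0)\|^2,
$$

where the sum is over corpus tokens.

The first condition is automatic for additive encodings. For standard RoPE with $D\ge64$, it holds for all corpora with prompts of length at most $370$. The second holds almost surely if $K(0)=0$ and $\mathbf q(0)$ is Gaussian.

**The transfer coefficient.** The *gap* of a prompt is the score of its evidence token minus its largest context score. Let $g_{\rm fwd}$ be the smallest gap in the corpus. For a reverse prompt with gap $g_{\rm rev}$, define

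$$
\kappa(t)=g_{\rm rev}(t)/g_{\rm fwd}(t).
$$

We say that a run *focuses* if the attention weight on the evidence tends to one in every training prompt. This property involves only forward data.

## 4 Theoretical Results: Dynamics, Focusing, and Routing

We first show how $\kappa$ decides transfer in a focusing run. We then give conditions for focusing and evaluate $\kappa$. Finally, we construct a run that falls below the threshold. All proofs are in App. A.

### 4.1 Dynamics: A Sharp Threshold for Reverse Transfer

The threshold is already visible in the auxiliary RoPE model of Jeon et al. (2026, App. C.4). Let $y$ be the stored margin of $A$ over each competitor, and let $S$ be the forward score. Dividing their two gradient equations gives $dS/dy=cy/(1+e^S)$ for a constant $c>0$. Hence $e^S\sim cy^2/2$ as $y\to\infty$.

The reverse score equals $\phi S$ plus a constant, where $\phi=\mathbf q^\top R(\Delta_1+\Delta_2)\mathbf q/\|\mathbf q\|^2$. For $\phi<0$, the reverse logit margin therefore has order $y^{1+2\phi}$. Thus their condition $\phi>0$ can be replaced by $\phi>-1/2$, which is also necessary.

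Our main theorem establishes this threshold in the full model, with no symmetry between facts.

**Theorem 4.1 (Sharp Transfer Threshold).** *Suppose Assumption 3.1 holds and the run focuses. Then every training prompt has loss $\Theta(1/t)$, the context columns of $Y$ converge, and*

$$
g_{\rm fwd}(t)=(2+o(1))\log\log t .
$$

*For every reverse prompt for fact $a$, the following hold.*

*(i) If $\liminf\kappa(t)>-1/2$, then $p_{\rm rev}(A_a)\to1$, and*

$$
\log(1/\mathcal L_{\rm rev})=(\log t)^{\min\{1,\,1+2\kappa(t)\}+o(1)}.
$$

*(ii) If $\limsup\kappa(t)<-1/2$, then $\mathbf p_{\rm rev}-\mathbf p_\varnothing\to0$, where $\mathbf p_\varnothing$ is the prediction with the evidence position excluded from attention. If one reverse template meets this condition for all facts, the average of $p_{\rm rev}(A_a)$ over facts is at most $1/n+o(1)$.*

*(iii) Let $P$ be a training prompt for fact $a$. Then $\mathcal L_{\rm rev}/\mathcal L_P\to1$ if $\liminf\kappa(t)>1/2$, and $\mathcal L_{\rm rev}/\mathcal L_P\to\infty$ if $\limsup\kappa(t)<1/2$.*

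Neither threshold depends on the vocabulary size, the fact frequencies, the prompt lengths, or $\eta$. For $-1/2<\kappa<0$, the reverse attention on $B$ tends to zero and the reverse answer is still learned.

### 4.2 Focusing: Forward Training Finds the Evidence

We next verify the focusing hypothesis. Call an initialization *symmetric* if $Y(0)=0$ and all evidence keys are equal.

**Proposition 4.2 (Conditions for Focusing).** *Under Assumption 3.1, the run focuses in each of the following cases.*

*(a) The corpus is balanced, $n\ge2$, the initialization is symmetric, and $\mathcal V=\{A_1,\dots,A_n\}$.*

*(b) The corpus is balanced with a single template whose context tokens are distinct, $n\ge2$, $b=0$, $Y(0)=0$, and $K(0)=0$. The vocabulary $\mathcal V$ is arbitrary.*

*(c) The corpus, $\mathcal V$, and $Y(0)$ are arbitrary, and $w(0)$ is a sufficiently large multiple of some $w_0$ whose forward gap, computed without the bias, is positive.*

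*Moreover, for fixed prompts, the set of weights and initializations that satisfy Assumption 3.1 and give a focusing run is open.*

Case (a) allows any templates and either type of encoding. Case (b) includes "[M] is $B$" with the full vocabulary. Case (c) describes fine-tuning a head that already attends to the evidence. By openness, Thm. 4.1 also applies after small perturbations of these initializations and of the fact frequencies.

### 4.3 Routing: The Transfer Coefficient under ALiBi and RoPE

To evaluate $\kappa$, let $\sigma$ be the vector of least Euclidean norm such that

$$
\sigma_B-\sigma_x\ge1\quad\text{whenever evidence }B\text{ and context token }x\text{ share a training prompt}.
$$

Tokens outside the corpus have $\sigma_x=0$. For a reverse prompt with evidence $B$, let $\kappa_0=\min_x(\sigma_B-\sigma_x)$, the minimum being over its context tokens. App. A.1 shows that $\kappa_0>0$.

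Call the corpus *complete* if each evidence token shares a prompt with each of the $J$ context tokens. Balanced corpora are complete. For a complete corpus,

$$
\sigma_B=\frac J{n+J},\qquad \sigma_x=-\frac n{n+J},
$$

so $\kappa_0=1$ for reverse prompts that use only corpus tokens.

**Theorem 4.3 (Value of the Transfer Coefficient).** *Suppose Assumption 3.1 holds and the run focuses.*

*(a) For an additive encoding, $\kappa(t)\to\kappa_0>0$.*

*(b) Suppose each corpus token $x$ occurs at a single offset $\delta_x$. Then $\mathbf q/\|\mathbf q\|$ has a limit $\mathbf u$, which equals its initial value if $K(0)=0$. With $\phi(r)=\mathbf u^\top R(r)\mathbf u$,*

$$
\kappa(t)\to\sigma_B\,\phi(\Delta_1+\Delta_2)+\min_{(x,\delta)}|\sigma_x|\,\phi(\delta-\delta_x).
$$

*The minimum is over the context positions of the reverse prompt, and tokens outside the corpus contribute zero.*

*(c) Suppose the corpus is complete and some token occurs at two consecutive offsets. Then*

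$$
\limsup|\kappa(t)-\kappa_0|\le C\varepsilon^{1/4},
$$

*where $C$ depends only on the training prompts and the reverse prompt.*

*(d) Suppose the corpus is balanced and the initialization is symmetric. If every context pair $(x,\delta)$ of the reverse prompt also occurs in training, then*

$$
\liminf\kappa(t)\ge1-2(1+10\sqrt\varepsilon)^2\frac J{n+J}.
$$

**ALiBi.** Part (a) gives transfer to every reverse prompt, at any distance and with any context. For a complete corpus and familiar context tokens, the reverse loss is asymptotically equal to the forward loss.

**RoPE.** In part (b), take $K(0)=0$ and an isotropic Gaussian query. Then $\mathbb E\,\phi(r)=\operatorname{Tr}R(r)/D$, the quantity in the correlation bound of Jeon et al. For a complete corpus, the evidence term has weight only $J/(n+J)$. The remaining weight belongs to the context term.

Part (c) shows that varied training positions, together with one sufficiently slow plane, make RoPE behave like ALiBi whatever the other frequencies are.

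Part (d) gives explicit numbers for the placeholder corpus of Jeon et al. (2026, Sec. 5). There $J=2$, and standard RoPE with $D=256$ and length at most $40$ has $\varepsilon<0.0042$. The bound exceeds $1/2$ for $n\ge20$. It applies to every reverse prompt of that task whose mask is not in the last position.

### 4.4 Resonance: The Reversal Curse Can Return

Training can also concentrate the query in a rapidly rotating plane. One repeated token is enough to cause this.

**Theorem 4.4 (Selection of a Resonant Frequency).** *Consider Prop. 4.2(a) with $b=0$, $K(0)=0$, a single template, and a query with a nonzero component in every plane. Suppose the context tokens are distinct, except that one token $x_*\ne$ [M] occurs twice, $d$ positions apart. Suppose $|\cos(\theta_sd/2)|$ is maximized by a unique plane, with frequency $\theta_*$, and put*

$$
J_*=J-1+\frac1{\cos^{2}(\theta_*d/2)}.
$$

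*Then, for every reverse prompt made of corpus tokens other than $x_*$,*

$$
\kappa(t)\to\frac{J_*\cos\big(\theta_*(\Delta_1+\Delta_2)\big)+n\min_{(x,\delta)}\cos\big(\theta_*(\delta-\delta_x)\big)}{n+J_*}.
$$

**An explicit failure.** Take standard RoPE with $D=8$, so the frequencies are $1,0.1,0.01,0.001$, and draw a Gaussian query. Use a template of length $45$ that begins and ends with $x_*$ and contains "[M] $x_1\,x_2\,B$." Then $d=44$, $J=43$, and Assumption 3.1 holds.

The four values of $|\cos(22\theta_s)|$ are approximately $0.99996$, $0.589$, $0.976$, and $0.99976$, so $\theta_*=1$. For the reverse prompt "$B\,x_1\,x_2$ [M]," almost surely

$$
\kappa(t)\to\frac{J_*\cos6+n\cos3}{n+J_*}<-\frac12\qquad\text{for all }n\ge130 .
$$

Thus $p_{\rm fwd}(A)\to1$ while $p_{\rm rev}(A)\to1/n$.

The earlier indicators are all favorable here. The correlation bound is $\operatorname{Tr}R(6)/8>0.94$, and $\mathbf q^\top R(6)\mathbf q\ge0.82\|\mathbf q\|^2$ for every query. The storage-column gradients are positively aligned at all times. Failure occurs because reversal turns the negative scores of $x_1$ and $x_2$ into positive ones.

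In this run, $p_{\rm rev}(A)>1/n$ for all $t>0$ (App. A.6). The reverse loss must therefore increase at arbitrarily late times, and at those times the full forward and reverse gradients are negatively aligned.

The same failure occurs for $D=64$, $d=710$, and $n\ge2200$. There $355\theta_s/\pi$ is within $10^{-5}$ of an integer for $\theta_s=1$, and farther than $0.009$ from the integers for every other plane.

## 5 Limitations

Our results concern gradient flow in the effective parameters of one attention layer. As in the analysis we extend, the loss covers predictions of $A$ with $B$ visible. The other terms of the random-masking objective are omitted.

We do not prove focusing from every initialization, and we leave the boundary values $\kappa=\pm1/2$ open in the full model. The limits are approached slowly, and we report no experiments. In particular, the imperfect RoPE accuracy measured by Jeon et al. may reflect finite training time or features absent from this model.

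## 6 Conclusion

We extended the storage-routing account from one update of one column to the joint training of values, queries, and keys. Reverse prediction succeeds when stored evidence grows faster than attention to it decays, and the two rates balance at $\kappa=-1/2$. Under our hypotheses, additive encodings always stay above this threshold. For RoPE, the outcome depends on the frequencies selected by training and on how reversal moves the context.

## References

- F. Barbero, A. Vitvitskyi, C. Perivolaropoulos, R. Pascanu, and P. Veličković. Round and round we go! What makes rotary positional encodings useful? *ICLR*, 2025.
- L. Berglund et al. The reversal curse: LLMs trained on "A is B" fail to learn "B is A". *ICLR*, 2024.
- J. Coda-Forno, J. X. Wang, and A. Chaudhry. The illusion of latent generalization: Bi-directionality and the reversal curse. arXiv:2604.04943, 2026.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.
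- S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
- M. Jeon, S. Shin, B. Kim, K. Lee, and A. No. A theoretical analysis of why masked diffusion models mitigate the reversal curse. arXiv:2602.02133, 2026.
- O. Kitouni et al. The factorization curse: Which tokens you predict underlie the reversal curse and more. *NeurIPS*, 2024.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- X. Ma, Y. Huang, H. Zhu, and S. Sojoudi. Breaking the reversal curse in autoregressive language models via identity bridge. arXiv:2602.02470, 2026.
- S. Nie et al. Large language diffusion models. *NeurIPS*, 2025.
- O. Press, N. Smith, and M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. *ICLR*, 2022.
- H. Sheen, S. Chen, T. Wang, and H. H. Zhou. Implicit regularization of gradient flow on one-layer softmax attention. arXiv:2403.08699, 2024.
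- S. Singh, A. Mishra, and S. Raut. Relative positions generalize, absolute positions memorize: An implicit-bias account of length generalization in attention. arXiv:2607.18759, 2026.
- J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 2024.
- D. A. Tarzanagh, Y. Li, C. Thrampoulidis, and S. Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023.
- Y. Tian, Y. Wang, B. Chen, and S. S. Du. Scan and snap: Understanding training dynamics and token composition in 1-layer transformer. *NeurIPS*, 2023.
- A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
- R. Vashisht and H. G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776, 2026.
- X. Wu, S. Liu, and A. Jadbabaie. How data shapes RoPE frequency usage: From positional scale matching to length generalization. arXiv:2607.07678, 2026.
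- H. Zhu et al. Towards a theoretical understanding of the 'reversal curse' via training dynamics. *NeurIPS*, 2024.

## A Proofs for the Main Theoretical Results

### A.1 Notation and Gradient Equations

The constants $c,C>0$ are independent of time and may change between occurrences. We write $X\asymp X'$ for $cX'\le X\le CX'$. The flow exists for all time because the loss is smooth and nonnegative. Keys of tokens outside the corpus never move, and we omit them from $K$ and $w$.

**Storage.** Write $P\in a$ for a training prompt of fact $a$. Let $\alpha_P$ be its attention weight on the evidence, and put $\beta_P=1-\alpha_P$ and $r_P=1-p_P(A_a)$. For $v\ne A_a$, define

$$
M_{a,v}=Y_{A_a,B_a}-Y_{v,B_a},\qquad U_a=\sum_{v\ne A_a}e^{-M_{a,v}},\qquad M=\sum_{a,v}M_{a,v}.
$$

As in Proposition 4.1 of Jeon et al. (2026), differentiation gives

$$
\dot M_{a,v}=\sum_{P\in a}\pi_P\alpha_P\big(r_P+p_P(v)\big),\qquad
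\|\dot Y_{:,x}\|_\infty\le\sum_P\pi_P\beta_Pr_P \tag{1}
$$

for every context token $x$. Column sums of $Y$ are conserved. With $T_a(t)=\int_0^t\sum_{P\in a}\pi_P\alpha_Pr_P$,

$$
T_a(t)\le M_{a,v}(t)-M_{a,v}(0)\le2T_a(t). \tag{2}
$$

**Routing.** Let $j$ range over the context positions of all training prompts. Position $j$ has token $x(j)$, offset $\delta(j)$, and attention weight $\alpha_j$. Its prompt has evidence $B(j)$ at offset $\Delta(j)$. Define

$$
f_j=\mathbf q^\top\big(R(\Delta(j))\mathbf k_{B(j)}-R(\delta(j))\mathbf k_{x(j)}\big),
$$

$$
F=\min_jf_j,\qquad N=\tfrac12\|w\|^2,\qquad\Gamma=F/N .
$$

Then $|f_j|\le\sqrt2N$ and $g_{\rm fwd}=F+O(1)$. If $j$ belongs to $P\in a$, then $\alpha_j\asymp\alpha_Pe^{-f_j}$. The chain rule gives $\dot w=\sum_j\Lambda_j\nabla f_j$, where

$$
\Lambda_j=\eta\pi_P\alpha_j\sum_{v\ne A_a}p_P(v)\Big[(z_{A_a}-z_v)-(Y_{A_a,x(j)}-Y_{v,x(j)})\Big]. \tag{3}
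$$

By bilinearity, $\|\mathbf q^{(s)}\|^2-\sum_x\|\mathbf k^{(s)}_x\|^2$ is conserved in each plane. In particular, $\|\mathbf q\|^2$ and $\|K\|_F^2$ each differ from $N$ by a constant.

If all $\Lambda_j>0$ on an interval starting at $t_0$, we set

$$
\tau=\int_{t_0}^t\sum_j\Lambda_j,\qquad\lambda_j=\Lambda_j\Big/\sum_{j'}\Lambda_{j'}.
$$

Using primes for derivatives in $\tau$,

$$
w'=\sum_j\lambda_j\nabla f_j,\qquad N'=2\sum_j\lambda_jf_j,\qquad |N'|\le3N. \tag{4}
$$

**The vector $\sigma$.** The optimality conditions give multipliers $\mu_j\ge0$, supported on tight constraints, with

$$
\sigma=\sum_j\mu_j(\mathbf e_{B(j)}-\mathbf e_{x(j)}),\qquad\sum_j\mu_j=\|\sigma\|^2. \tag{5}
$$

Thus evidence coordinates are nonnegative and context coordinates are nonpositive. Each nonzero coordinate shares a tight constraint with another nonzero coordinate, so all coordinates have absolute value below one. The constraints then force $\sigma_B>0>\sigma_x$ for corpus tokens, and hence $\kappa_0>0$.

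For a complete corpus, give each pair $(B,x)$ total multiplier $1/(n+J)$, divided equally among its indices $j$. This verifies the formula in Sec. 4.3 and makes every $\mu_j$ positive.

### A.2 Three Auxiliary Lemmas

The first lemma controls the dynamics whenever

$$
\tfrac13\log t\le M_{a,v}\le3\log t,\qquad\|Y_{:,x}\|_\infty\le\tfrac1{24}\log t,\qquad\beta_P\le\tfrac14 \tag{H}
$$

for all $a,v,P$ and all context tokens $x$.

**Lemma A.1 (Late-Phase Estimates).** *Suppose (H) holds on an interval starting at $t_0\ge3$, and $C_0^{-1}\le t_0U_a(t_0)\le C_0$ for all $a$. On that interval, all $\Lambda_j>0$, and*

$$
\dot\tau\asymp\log t\sum_Pr_P\beta_P,\qquad ce^{-C\tau}\le tU_a\le C, \tag{6}
$$

$$
\sum_j\lambda_j(f_j-F)\le C(1+\tau),\qquad ce^F\le(M^2)'\le Ce^{F+C\tau}. \tag{7}
$$

*The constants depend only on $C_0$, the prompts, $\mathcal V$, $\eta$, $b$, and a lower bound on the weights.*

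*Proof.* Under (H), every logit margin $z_{A_a}-z_v$ is at least $\frac{11}{48}\log t$. The bracket in (3) lies between $\frac7{48}\log t$ and $4\log t$. Hence $\Lambda_j\asymp\alpha_jr_P\log t$, which gives the first claim. Also $\alpha_j\asymp e^{-f_j}$, and

$$
z_{A_a}-z_v=M_{a,v}-\sum_{j\in P}\alpha_j\big(M_{a,v}-Y_{A_a,x(j)}+Y_{v,x(j)}\big).
$$

Each parenthesis lies in $[\frac14\log t,4\log t]$. Since the margins are positive, $r_P\asymp\sum_{v\ne A_a}e^{z_v-z_{A_a}}$. Therefore

$$
cU_at^{\beta_P/4}\le r_P\le CU_at^{4\beta_P}. \tag{8}
$$

By (1), $-\dot U_a/U_a\asymp\sum_{P\in a}r_P$. If $\beta_P\log t\le1$, then $r_P\le CU_a$. Otherwise $r_P\le r_P\beta_P\log t\le C\dot\tau$. Thus

$$
cU_a\le-\dot U_a/U_a\le CU_a+C\dot\tau .
$$

It follows that $\frac d{dt}(1/U_a)\ge c$ and $\frac d{dt}(e^{-C\tau}/U_a)\le C$. Integration completes (6).

Let $P_*$ maximize $\beta_P$, so that $\beta_{P_*}\asymp e^{-F}$. If $\beta_P\le\beta_{P_*}/16$, then (6) and (8) give $r_P\le Ce^{C\tau}r_{P_*}$. Otherwise $\beta_P\ge ce^{-F}$. In both cases,

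$$
r_P\le Ce^{F+C\tau}\sum_{P'}r_{P'}\beta_{P'}. \tag{9}
$$

Hence $\lambda_j\le Ce^{C\tau-(f_j-F)}$. In the first sum in (7), indices with $f_j-F\le2C\tau$ contribute at most $2C\tau$. The other indices have $\lambda_j\le Ce^{-(f_j-F)/2}$ and contribute $O(1)$.

Finally, $M\asymp\log t$ and $\dot M\asymp\sum_Pr_P$. Thus $(M^2)'\asymp\sum_Pr_P/\sum_Pr_P\beta_P$. The remaining bounds follow from $\beta_P\le Ce^{-F}$ and (9). ∎

The second lemma bounds the growth of the query. It holds however the coefficients $\lambda_j$ vary in time.

**Lemma A.2 (Growth in a Slow Plane).** *Under Assumption 3.1, if all $\Lambda_j>0$ for $t\ge t_0$, then*

$$
\|\mathbf q\|\ge ce^{\gamma_1\tau},\qquad\gamma_1=\frac1{(1+10\sqrt\varepsilon)\|\sigma\|}.
$$

*Proof.* Identify the slow plane with $\mathbb C$, and write $\theta$ for its frequency. Let $m_x$ be the midpoint of the range of training offsets of $x$. Multiply the key of $x$ by $e^{i\theta m_x}$, and also by $-1$ if $x$ is a context token. In these coordinates, (4) becomes

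$$
k_x'=G_xq,\qquad q'=\sum_x\overline{G_x}\,k_x,\qquad G_x=\sum_{j:\,x\in\{B(j),x(j)\}}\lambda_je^{-i\theta(\delta-m_x)}, \tag{10}
$$

where $\delta$ is the offset of $x$ in pair $j$. Thus $|\arg G_x|\le\varepsilon$. For the unit vector with entries $u_x=|\sigma_x|/\|\sigma\|$, the constraints on $\sigma$ give

$$
u\cdot\operatorname{Re}G\ge\cos\varepsilon/\|\sigma\|.
$$

Regard $G(\tau)$ as given, so that (10) is linear. We first study its solution starting from $(q,k)=(1,0)$. Define

$$
\varrho=|q|,\quad\tilde k=k\bar q/\varrho=\xi+i\zeta,\quad W=\sum_x|G_x||k_x|,\quad I=\int_0^\tau\varrho W,
$$

with $\xi,\zeta$ real. Then $\varrho^2=1+\|k\|^2$ and $\tilde k'=\varrho G-i\nu\tilde k$, where $\nu=\operatorname{Im}(q'/q)$ satisfies $|\nu|\le W/\varrho$.

*The imaginary part stays small.* Let $\Xi=q^2-\sum_xk_x^2$. Its derivative is $2q\sum_x(\overline{G_x}-G_x)k_x$, so $|\Xi|\le1+4\varepsilon I$. On the other hand,

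$$
|\Xi|\ge\operatorname{Re}\Big(\varrho^2-\sum_x\tilde k_x^2\Big)=1+2\|\zeta\|^2 .
$$

Therefore $\|\zeta\|^2\le2\varepsilon I$.

Next let $\Phi=\sum_x|\tilde k_x|\xi_x$, which is continuously differentiable. With $\psi_x=\arg\tilde k_x$ and $\varphi_x=\arg G_x$,

$$
\Phi'=\varrho\sum_x|G_x||k_x|\big[\cos\varphi_x+\cos\psi_x\cos(\psi_x-\varphi_x)\big]+\nu\sum_x|k_x|\zeta_x .
$$

The bracket is at least $(3\cos\varepsilon-1)/2>0.99$, and the last term is at least $-W\|\zeta\|$. As long as $\|\zeta\|\le\varrho/2$, we obtain $\Phi'\ge\frac49\varrho W$. Since $\Phi\le\varrho^2-1$,

$$
1+\tfrac49I\le\varrho^2,\qquad\|\zeta\|^2\le\tfrac92\varepsilon\varrho^2<\tfrac14\varrho^2 .
$$

By continuity, these inequalities hold for all $\tau$.

*The real part grows.* We have

$$
\int_0^\tau W\le\int_0^\tau\frac{I'}{\sqrt{1+4I/9}}\le\tfrac92\varrho,\qquad
(u\cdot\xi)'\ge\frac{\cos\varepsilon}{\|\sigma\|}\varrho-\sqrt{\tfrac92\varepsilon}\,W .
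$$

Integrating the second inequality and using $u\cdot\xi\le\varrho$ gives

$$
\frac{\cos\varepsilon}{\|\sigma\|}\int_0^\tau\varrho\le(1+9.55\sqrt\varepsilon)\varrho .
$$

For $\varepsilon\le1/20$, this implies $\varrho\ge\gamma_1\int_0^\tau\varrho$. Since $\varrho\ge1$, it follows that $\varrho\ge ce^{\gamma_1\tau}$.

*The actual solution.* Let $(q^\circ,k^\circ)$ be the solution of (10) given by the run. The conserved quantity $c_\circ=|q^\circ|^2-\|k^\circ\|^2$ is positive by Assumption 3.1. Differentiation shows that $\overline{q^\circ}q-\sum_x\overline{k_x^\circ}k_x$ is also conserved. Hence

$$
|q^\circ(0)|\ge\varrho\big(|q^\circ|-\|k^\circ\|\big)\ge\frac{c_\circ\varrho}{2|q^\circ|},
$$

so $|q^\circ|\ge c\varrho$. ∎

The third lemma shows that the normalized gap is almost monotone. Its proof adapts the Moreau-envelope argument of Davis and Drusvyatskiy (2019).

**Lemma A.3 (Almost Monotone Normalized Gap).** *Suppose (4) holds with $w\ne0$, and put $E=\sum_j\lambda_j(f_j-F)/N$. For $\rho\ge3$ and $\tau_1\le\tau_2$,*

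$$
\Gamma(\tau_2)\ge\Gamma(\tau_1)-\frac2\rho-\rho\int_{\tau_1}^{\tau_2}E .
$$

*Proof.* Write $f_j=\frac12w^\top H_jw$, with $H_j$ symmetric and $\|H_j\|\le\sqrt2$. On the unit sphere, $\Gamma(u)=\min_ju^\top H_ju$ is $2\sqrt2$-Lipschitz. Hence its envelope

$$
\Gamma_\rho(u)=\max_{\|z\|=1}\big\{\Gamma(z)-\rho\|z-u\|^2\big\}
$$

is Lipschitz and satisfies $\Gamma\le\Gamma_\rho\le\Gamma+2/\rho$.

Put $u=w/\|w\|$, $H=\sum_j\lambda_jH_j$, and $h=u^\top Hu=\Gamma(u)+E$. Then $u'=(H-h)u$. Consider a time at which $\Gamma_\rho(u(\tau))$ is differentiable, and fix a maximizer $z$. The function $\Gamma(z)-\rho\|z-u(\tau)\|^2$ touches the envelope from below, so the derivatives agree. Therefore

$$
\begin{aligned}
\frac d{d\tau}\Gamma_\rho(u)&=2\rho\,z^\top(H-h)u\\
&=\rho\big[z^\top Hz-h-(z-u)^\top(H-h)(z-u)\big]\\
&\ge\rho\big[\Gamma(z)-\Gamma(u)-3\|z-u\|^2-E\big]\ge-\rho E .
\end{aligned}
$$

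The last step uses $\Gamma(z)-\Gamma(u)\ge\rho\|z-u\|^2$. Integration proves the lemma. ∎

### A.3 Proof of Theorem 4.1

**Storage grows logarithmically.** Let $T=\sum_aT_a$. Since $\beta_P\to0$, (1) and (2) show that all entries of $Y$ are $O(1+T)$. If $T$ were bounded, each $r_P$ would be bounded below, and $T$ would diverge. Hence $T\to\infty$.

By (1), the context columns are $o(T)$. Each training margin $z_{A_a}-z_v$ is therefore $M_{a,v}+o(T)$. For every $\iota>0$, (2) gives, at all large times,

$$
e^{-2T_a-\iota T}\le\dot T_a\le e^{-T_a+\iota T}.
$$

Since $T$ is increasing, integration yields

$$
\tfrac12\log t-\iota T-C_\iota\le T_a\le\log t+\iota T+C_\iota .
$$

Summing over $a$ with $\iota<1/(2n)$ gives $T=O(\log t)$. Since $\iota$ is arbitrary,

$$
(\tfrac12-o(1))\log t\le M_{a,v}\le(2+o(1))\log t .
$$

Thus (H) holds on some interval $[t_0,\infty)$, and the three lemmas apply.

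**The normalized gap converges.** Focusing gives $F\to\infty$, so $N\to\infty$. By (4), $\tau\to\infty$. Lemma A.2 and (7) give

$$
E\le C(1+\tau)e^{-2\gamma_1\tau},
$$

which is integrable. Lemma A.3 then gives $\liminf\Gamma\ge\limsup\Gamma-2/\rho$ for every $\rho\ge3$. Hence $\Gamma$ has a limit $\gamma$. By (4) and Lemma A.2,

$$
(\log N)'=2(\Gamma+E)\to2\gamma,\qquad\gamma\ge\gamma_1>0. \tag{11}
$$

**The gap grows like $2\log\log t$.** By (11), $N$ is eventually increasing, $F\sim\gamma N$, and $\tau=O(\log N)$. Integrating the upper bound on $(M^2)'$ in (7) gives

$$
\log M^2\le(\gamma+o(1))N .
$$

Integrating the lower bound over $[\tau-\iota,\tau]$ and using $|N'|\le3N$ gives

$$
\log M^2\ge(\gamma e^{-3\iota}-o(1))N
$$

for every $\iota>0$. Therefore $F\sim2\log M\sim2\log\log t$.

**Forward losses and context columns.** We now have $\beta_P\log t\to0$. By (1) and (8), $-\dot U_a\asymp U_a^2$, so $U_a\asymp1/t$.

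By (1) and (6), $\|\dot Y_{:,x}\|_\infty\le C\dot\tau/\log t$. Since $\tau=O(\log\log\log t)$, eventually $\log t\ge\tau^2$. Each context column therefore has finite total variation and converges.

Consider any fixed prompt for fact $a$, forward or reverse, with evidence weight $\alpha$. Its margins are

$$
z_{A_a}-z_v=\alpha M_{a,v}+O(1-\alpha). \tag{12}
$$

Consequently, its loss satisfies

$$
e^{\mathcal L}-1=U_a\exp\big(\Theta((1-\alpha)\log t)\big). \tag{13}
$$

For training prompts, this gives $\mathcal L_P\sim U_a\asymp1/t$.

**Reverse prompts.** The coefficient $\kappa(t)$ is bounded at large times, because $g_{\rm rev}=O(N)$ and $g_{\rm fwd}\asymp N$. Hence

$$
\frac{1-\alpha}{\alpha}\asymp e^{-g_{\rm rev}}=(\log t)^{-2\kappa(t)+o(1)},
$$

and so

$$
\alpha\log t=(\log t)^{\min\{1,1+2\kappa(t)\}+o(1)},\qquad
(1-\alpha)\log t=(\log t)^{\min\{1,1-2\kappa(t)\}+o(1)}.
$$

In case (i), $\alpha\log t\to\infty$. By (12), $\log(1/\mathcal L_{\rm rev})\asymp\alpha\log t$.

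In case (ii), $\alpha\log t\to0$. Write $\mathbf z=\alpha Y_{:,B_a}+(1-\alpha)\mathbf z_\varnothing$. Since $Y_{:,B_a}=O(\log t)$ and $\mathbf z_\varnothing$ is bounded, $\mathbf z-\mathbf z_\varnothing\to0$. For a common template, $\mathbf p_\varnothing$ is the same for all facts, and $\sum_ap_\varnothing(A_a)\le1$.

In case (iii), $(1-\alpha)\log t$ tends to $0$ or to $\infty$, respectively. Both claims follow from (13) and $U_a\to0$. ∎

### A.4 Proof of Proposition 4.2

**Case (a).** By uniqueness of the flow, symmetry between facts persists. Each context column has equal entries summing to zero, so it vanishes. All $M_{a,v}$ equal one number $y$, and $\mathcal L_P=\ell(\alpha_Py)$, where

$$
\ell(m)=\log(1+(n-1)e^{-m}).
$$

Equations (1) and (3) become

$$
\dot y=\frac1{n-1}\sum_P\pi_P\alpha_Pr_P,\qquad\Lambda_j=\eta\pi_P\alpha_j\alpha_Pr_Py .
$$

Thus $\Lambda_j>0$ for $t>0$. Let $\bar\beta$ be the average of the $\beta_P$ with weights proportional to $\pi_P\alpha_Pr_P$. Then $\dot\tau=\eta(n-1)\bar\beta y\dot y$.

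If $y$ were bounded, so would be $\tau$ and $w$, and then $\dot y\ge c$. Hence $y\to\infty$.

We next bound the query-key norm. In $\dot N=2\sum_j\Lambda_jf_j$, the terms with $f_j\le3\log y$ contribute at most $6\dot\tau\log y$. Since $\Lambda_j\le Ce^{-f_j}y\dot y$, the other terms contribute at most $Cy^{-2}\dot y\log y$ for large $y$. With Lemma A.2,

$$
ce^{2\gamma_1\tau}\le N\le C+6\tau\log y .
$$

Thus $\tau=O(\log\log y)$, every $\alpha_P\ge e^{-C\log^2y}$, and

$$
\int^\infty\bar\beta\,dy=\frac1{\eta(n-1)}\int\frac{d\tau}y<\infty .
$$

Let $\beta_*=\max_P\beta_P$. We claim that $\bar\beta\ge c\beta_*$ for large $y$. The weight of $P$ is comparable to $\alpha_Pe^{-\alpha_Py}$, which decreases in $\alpha_P$ on $[1/y,1]$.

- If the smallest $\alpha_P$ is at least $1/y$, its prompt carries a constant fraction of the weight.
- Otherwise that prompt has weight at least $e^{-C\log^2y}$. Prompts with $\beta_P\le1/2$ have weight $O(e^{-y/2})$, so $\bar\beta\ge1/4$.

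This proves the claim, and hence $\int^\infty\beta_*\,dy<\infty$.

The motion of $w$ cannot increase the loss, and $|d\ell/dm|=1-e^{-\ell}\le\ell$. Therefore

$$
\frac d{dt}\log\frac{\mathcal L_{\rm fwd}}{\ell(y)}
\le\Big(1-\frac{\sum_P\pi_P\alpha_Pr_P}{\mathcal L_{\rm fwd}}\Big)\dot y
\le C(e^{-y/2}+\beta_*)\dot y .
$$

The last inequality is immediate if $\beta_*>1/2$. Otherwise it follows from $\mathcal L_P-\alpha_Pr_P\le\mathcal L_P^2+\beta_P\mathcal L_P$ and $\mathcal L_P\le Ce^{-y/2}$.

The right side is integrable, so $\ell(\alpha_Py)\le C\ell(y)$ for all $P$. Since $\ell(m)\asymp e^{-m}$ for $m\ge0$, we obtain $\beta_P=O(1/y)\to0$.

**Case (b).** Let $m=|\mathcal V|-n$. By (a), we may assume $m\ge1$. After replacing each $\mathbf k_x$ by $R(\delta_x)\mathbf k_x$, the flow is symmetric in the facts, in the context tokens, and in the non-target outputs. All $f_j$ equal one number $f$. The evidence weight $\alpha$ and the common context weight $\tilde\alpha$ satisfy $\alpha=e^f\tilde\alpha$.

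Let $y$ and $p_1$ be the stored margin and the probability for a wrong target. Let $\tilde y$ and $p_2$ be those for a non-target output. Let $u$ be the margin of a target over a non-target in a context column. Differentiation gives

$$
n\dot y=\alpha(np_1+mp_2),\qquad n(\dot y-\dot{\tilde y})=\alpha(p_1-p_2),\qquad n\dot u=\tilde\alpha(n+m)p_2,
$$

$$
\Lambda_j=\frac\eta n\,\alpha\tilde\alpha\big[(n-1)p_1y+mp_2(\tilde y-u)\big].
$$

We have $u\ge0$ and $p_1/p_2=e^{\alpha(\tilde y-y)+(1-\alpha)u}$. Thus $y-\tilde y$ cannot become negative, and $\int_0^t\alpha p_2\le\int_0^t\alpha p_1$. It follows that

$$
n\tilde y\ge(n+m)\int_0^t\alpha p_2,\qquad ny\le(n+m)\int_0^t\alpha p_1 .
$$

In particular, $\tilde y\ge u$ as long as $f$ has remained nonnegative.

Near $t=0$, we have $y\asymp t$ and $\tilde y-u=O(t^2)$, so $\Lambda_j>0$. While $\Lambda_j>0$, the $\lambda_j$ are equal, and $f'$ is the squared gradient norm of the average of the $f_j$. Its key components give

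$$
f'\ge(1/n+1/J)\|\mathbf q\|^2\ge c .
$$

Hence $f$ increases, $\tilde y\ge u$, and $\Lambda_j$ remains positive for all time.

If $f$ were bounded, $\tau$ would be bounded, and so $\int^\infty p_1y\,dt<\infty$. Since $y$ is positive and increasing, $\int^\infty p_1\,dt<\infty$. Then $0\le u\le\tilde y\le y$ would be bounded, which bounds $p_1$ below. This contradiction shows that $f\to\infty$.

**A finite-time criterion.** The remaining claims use the following statement. Given $C_0$, $\gamma_0>0$, and a lower bound on the weights, there is a number $Z$ such that a run focuses if, at some time $t_0$,

$$
t_0\ge Z,\qquad N\ge Z,\qquad\Gamma\ge\gamma_0,\qquad C_0^{-1}\le t_0U_a\le C_0\ \text{ for all }a, \tag{14}
$$

and all entries of $Y(0)$ and of the context columns of $Y(t_0)$ are at most $C_0$ in absolute value.

To prove this, note that (2) implies

$$
\log(1/U_a)\le M_{a,v}\le2\log(1/U_a)+C. \tag{15}
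$$

For large $Z$, both (H) and $\Gamma\ge\gamma_0/2$ therefore hold strictly at $t_0$. Consider the maximal interval on which they continue to hold.

On this interval, $N\ge Ze^{\gamma_0\tau}$ by (4), so $\int E\le C/Z$ by (7). Lemma A.3 with $\rho=\sqrt Z$ gives $\Gamma\ge3\gamma_0/4$. Also $\beta_P\le Ce^{-\gamma_0Z/2}$, so by (1) the context entries are at most $C_0+Ce^{-\gamma_0Z/2}\log t$ in absolute value.

For large $Z$ we have $F\ge\tau$. Hence (7) gives $e^\tau\le1+CM^2$, and so $\tau\le C\log\log t$. By (6) and (15),

$$
\log t-C\le M_{a,v}\le2\log t+C\log\log t .
$$

All the inequalities thus remain strict, and the interval is $[t_0,\infty)$. Since $M\to\infty$, (4) and (7) force $\tau\to\infty$. Hence $F\to\infty$, which proves the criterion.

**Case (c).** Consider the storage flow with all $\alpha_P$ set to one. Its context columns are constant, and (1) gives $U_a\asymp1/t$. Choose $C_0$ so that the bounds involving $C_0$ hold strictly for all large $t$. Put $\gamma_0=\Gamma(w_0)/2$, and fix a large $t_0\ge Z$.

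Now start the true flow at $sw_0$. On $[0,t_0]$, the matrix $Y$ is bounded uniformly in $s$. While $\|w-sw_0\|\le1$, we have $\beta_P\le e^{-cs^2}$ and $\|\dot w\|\le Cse^{-cs^2}$ for large $s$. Thus, as $s\to\infty$, $w-sw_0\to0$ and $Y$ approaches the storage flow, uniformly on $[0,t_0]$. The criterion holds for large $s$.

**Openness.** By App. A.3, a focusing run under Assumption 3.1 has $U_a\asymp1/t$, bounded context columns, $N\to\infty$, and $\Gamma\to\gamma>0$. It therefore satisfies the criterion strictly at some finite time. Nearby runs satisfy it by continuous dependence on the weights and the initialization. Assumption 3.1 is also an open condition on the initialization. ∎

### A.5 Proof of Theorem 4.3

Put $\hat{\mathbf q}=\mathbf q/\|\mathbf q\|$ and $\hat{\mathbf k}_x=\|\mathbf q\|\mathbf k_x/F$. Then

$$
S(x,\delta)/g_{\rm fwd}=\hat{\mathbf q}^\top R(\delta)\hat{\mathbf k}_x+o(1).
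$$

For tokens outside the corpus, $\hat{\mathbf k}_x\to0$. For corpus tokens, (11) gives

$$
\sum_x\|\hat{\mathbf k}_x\|^2\to\gamma^{-2}\le(1+10\sqrt\varepsilon)^2\|\sigma\|^2 .
$$

The multipliers in (5) that involve $x$ sum to $|\sigma_x|$. After normalization, they define a distribution on the training offsets of $x$, with expectation $\mathbb E_x$. Since $f_j\ge F$,

$$
\sum_x\sigma_x\,\mathbb E_x\big[\hat{\mathbf q}^\top R(\delta)\hat{\mathbf k}_x\big]=\sum_j\mu_j\frac{f_j}F\ge\|\sigma\|^2 .
$$

Expanding the square now gives

$$
\limsup_{t\to\infty}\sum_x\mathbb E_x\big\|R(\delta)\hat{\mathbf k}_x-\sigma_x\hat{\mathbf q}\big\|^2\le\big((1+10\sqrt\varepsilon)^2-1\big)\|\sigma\|^2. \tag{16}
$$

**Part (a).** Here $\varepsilon=0$ and every $R(\delta)$ is the identity. By (16), the normalized score of $x$ tends to $\sigma_x$ at each offset.

**Part (b).** Here $d=0$, so again $\varepsilon=0$. By (16), the normalized score at offset $\delta$ is

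$$
\sigma_x\,\hat{\mathbf q}^\top R(\delta-\delta_x)\hat{\mathbf q}+o(1).
$$

It remains to show that $\hat{\mathbf q}$ converges. With $\tilde{\mathbf k}_x=R(\delta_x)\mathbf k_x$, the flow has the form $\dot{\tilde{\mathbf k}}_x=a_x\mathbf q$ and $\dot{\mathbf q}=\sum_xa_x\tilde{\mathbf k}_x$, with real coefficients $a_x$. It conserves

$$
\mathbf q\mathbf q^\top-\sum_x\tilde{\mathbf k}_x\tilde{\mathbf k}_x^\top .
$$

The components of the $\tilde{\mathbf k}_x$ orthogonal to $\mathbf q$ are therefore bounded. Since eventually $|a_x|\le\dot\tau$, we obtain $\|\hat{\mathbf q}'\|\le C/\|\mathbf q\|$, which is integrable by Lemma A.2. If $K(0)=0$, the query and all $\tilde{\mathbf k}_x$ remain multiples of $\mathbf q(0)$, and the query never vanishes. The stated formula follows because $\phi$ is even.

**Part (c).** All $\mu_j$ are positive. By (16), for every corpus token and each of its training offsets,

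$$
\|R(\delta)\hat{\mathbf k}_x-\sigma_x\hat{\mathbf q}\|\le C\varepsilon^{1/4}+o(1).
$$

Apply this at two consecutive offsets of one token. Since $\sigma_x\ne0$, we obtain $\|R(1)\hat{\mathbf q}-\hat{\mathbf q}\|\le C\varepsilon^{1/4}+o(1)$. For every integer $r$,

$$
\|R(r)\hat{\mathbf q}-\hat{\mathbf q}\|\le|r|\,\|R(1)\hat{\mathbf q}-\hat{\mathbf q}\| .
$$

Thus every normalized score in the reverse prompt is within $C\varepsilon^{1/4}+o(1)$ of $\sigma_x$.

**Part (d).** By symmetry, each fact carries a fraction $1/n$ of the coefficients $\lambda_j$. Hence $\|\mathbf k_B'\|\le\|\mathbf q\|/n$. By (11), $(\log\|\mathbf q\|)'\to\gamma$, so $\int_0^\tau\|\mathbf q\|\sim\|\mathbf q\|/\gamma$. Therefore

$$
\limsup\|\hat{\mathbf k}_B\|\le\frac1{n\gamma^2}\le(1+10\sqrt\varepsilon)^2\frac J{n+J},
$$

where we used $\|\sigma\|^2=nJ/(n+J)$.

Each context pair of the reverse prompt occurs in a training prompt with evidence $B$. There its normalized score lies at least $1$ below that of $B$. Moving $B$ changes this difference by at most $2\|\hat{\mathbf k}_B\|+o(1)$. ∎

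### A.6 Proof of Theorem 4.4

The run focuses by Prop. 4.2(a), and $\Lambda_j>0$ for all $t>0$. We measure $\tau$ from $t=0$. Use the complex coordinates of (10) in every plane, rotated so that each $q_s(0)>0$. Put $\chi_s=\cos(\theta_sd/2)$, and use the subscript $*$ for the maximizing plane.

Suppose all coordinates are real. Then the two copies of $x_*$ have equal scores, and hence equal coefficients $\Lambda_j$. Let $\lambda_x$ be the sum of the $\lambda_j$ that involve token $x$. In plane $s$,

$$
G_{x,s}=\lambda_x\quad(x\ne x_*),\qquad G_{x_*,s}=\chi_s\lambda_{x_*}.
$$

These coefficients are real, so the real subspace is invariant and contains the run. Moreover, $q_s^2-\|k_s\|^2=q_s(0)^2$, so $q_s>\|k_s\|$.

Define a vector $h_s$ with the following entries:

- $1/n$ on each evidence token;
- $1/J_*$ on each context token other than $x_*$;
- $\chi_s/(\chi_*^2J_*)$ on $x_*$.

Put $\gamma_*^2=1/n+1/J_*$. The $\lambda_x$ sum to one over evidence tokens, and also over context tokens. Hence

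$$
\langle h_*,G_{\cdot,*}\rangle=\|h_*\|^2=\gamma_*^2,\qquad\|h_s\|<\gamma_*\ \text{ in every other plane}.
$$

The quantity $X=\langle h_*,k_*\rangle/\gamma_*$ satisfies

$$
X'=\gamma_*q_*\ge\gamma_*\sqrt{q_*(0)^2+X^2}.
$$

Thus $q_*\ge q_*(0)\cosh(\gamma_*\tau)$, and (11) gives $\gamma\ge\gamma_*$.

Conversely, average the $f_j$ uniformly over facts. Give the token $x_*$ total weight $\chi_*^{-2}/J_*$, and each other context token weight $1/J_*$. These weights sum to one, so

$$
F\le\sum_sq_s\langle h_s,k_s\rangle\le\sum_s\|h_s\|q_s^2\le\gamma_*\sum_sq_s^2 .
$$

Since $F/\sum_sq_s^2\to\gamma\ge\gamma_*$, all three inequalities are asymptotically tight. Therefore

$$
q_*^2/N\to1,\qquad k_*/q_*\to h_*/\gamma_*,\qquad F/N\to\gamma_* .
$$

The normalized scores at offset $\delta$ consequently converge to

$$
\frac{J_*}{n+J_*}\cos\big(\theta_*(\delta-\Delta_1)\big)\quad\text{and}\quad-\frac n{n+J_*}\cos\big(\theta_*(\delta-\delta_x)\big)
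$$

for the evidence token and for a context token $x\ne x_*$, respectively. This gives the formula for $\kappa$. ∎

Finally, App. A.4(a) gives $p_{\rm rev}(A)=1/(1+(n-1)e^{-\alpha y})$ in this run, where $\alpha$ is the reverse evidence weight. This exceeds $1/n$ for every $t>0$, and it tends to $1/n$ when $\lim\kappa(t)<-1/2$, as claimed in Sec. 4.4.
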